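# On Dominating Online Algorithms for Energy Harvesting Systems with Continuous and Discrete Energy Arrivals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rezaee, Mirmohseni and Aref gave two 2-competitive online algorithms for the completion time of an energy harvesting transmitter, and showed that their Algorithm 1 is never behind their Algorithm 2. We study how far this comparison can be continued, for sublinear rate functions with a continuous negative second derivative. We construct an online algorithm that is never behind Algorithm 1. When data arrive in packets, it finishes strictly earlier whenever some energy is harvested continuously during transmission. On the other inputs with packet data, no algorithm can gain without losing elsewhere. For regular inputs with $n$ energy packets and stored data, we find, up to constant factors, the largest gain obtainable at the risk of a delay $\varepsilon$. Finally, on suitable channels with continuous harvesting, an algorithm that is never behind can be faster by a factor arbitrarily close to 2, and this is the limit.

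## I. Introduction

An energy harvesting (EH) transmitter has to choose its power before it knows how much energy it will receive. A basic task is to deliver $B_0$ bits as early as possible. The offline version, in which all arrivals are known, is solved for discrete arrivals in [2]. For the online version, Vaze [3] proposed the lazy algorithm, which always uses the power that would be optimal if harvesting stopped, and proved it 2-competitive. Zheng, Zhou and Niu [4] showed that the ratio 2 cannot be lowered. Extensions to EH receivers and to networks appear in [5], [6].

Rezaee, Mirmohseni and Aref [1] allowed both energy and data to arrive along general curves, and showed that the optimal ratio is still 2. Since many algorithms attain it, they also compared algorithms input by input. Their Algorithm 1 extends the lazy algorithm, and at every instant it has sent at least as much as their Algorithm 2 [1, Theorem 3].

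We ask whether Algorithm 1 can be improved in the same sense. There is a natural argument that it cannot. Its power is the only optimal choice if harvesting stops, so an adversary should be able to punish the first deviation by stopping the harvest. This argument is correct for energy packets, but it fails in the continuous model of [1]. Under the smoothness assumption of Section II, our results are as follows.

i) An explicit Algorithm 3, which uses no forecast, is never behind Algorithm 1. It finishes strictly earlier if energy is harvested continuously while Algorithm 1 transmits, provided that this happens after the last data arrival or that the data come in packets.

ii) For packet data, these are the only inputs on which a gain is possible without a loss elsewhere, even with randomization.

iii) Suppose that an expected loss of $\varepsilon$ is tolerated on every input. On a regular input with stored data and $n\ge2$ energy packets, the largest possible gain has order
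$$n^{-3}\Big(\varepsilon^{2^{1-n}}+\big(n-\log_2\log_2\tfrac1\varepsilon\big)_+^3\Big).$$

iv) Over all channels and inputs, the supremum of the speedup of an algorithm that is never behind Algorithm 1 is exactly 2.

The algorithms that attain iii) and iv) are designed for the input on which they gain, although their guarantees hold on all inputs.

The idea behind i) comes from finance. A price that moves continuously with finite variation permits riskless profit [7], and arbitrage under superlinear trading costs is studied in [8]. Here the price is the marginal energy per bit, the asset is the lead over Algorithm 1, and the trading cost comes from the concavity of the rate. Trading a very small loss against a baseline for a large gain elsewhere is also a theme in online prediction [9], [10]. We use no theorem from these works, and we know of no earlier version of i)–iv) for EH systems.

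## II. System Model and Problem Description

We use the model of [1]. The transmitter knows $B_0$ and has an unlimited battery. An *input* $I$ consists of a harvested energy curve $E_s$ and an arrival data curve $B_s$. Both are bounded, nondecreasing, right-continuous and piecewise $C^1$, with finitely many pieces. The curve $B_s$ first reaches its final value $B_0$ at time $T_{B_0}$. Energy or data come *in packets* if the corresponding curve is a step function. The data are *stored* if $T_{B_0}=0$.

The rate function $r$ is increasing and unbounded, with $r(0)=0$. We assume throughout that
$$r\in C^2[0,\infty),\qquad r''<0,\qquad r(p)/p\to0\quad(p\to\infty).$$
This is somewhat stronger than the assumption in [1], and it includes the Gaussian channel.

Let $P=r^{-1}$, so that $P'(0)>0$ and $P''>0$. An algorithm $A$ chooses a piecewise continuous rate $y\ge0$ subject to
$$B_A(t):=\int_0^ty\le B_s(t),\qquad \int_0^tP(y)\le E_s(t).$$
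Its completion time $T_A$ is the first time at which $B_A=B_0$. It is online if $B_A$ on $[0,t]$ depends only on the input on $[0,t]$. A randomized algorithm is a random choice of a deterministic one, made independently of the input. The subscripts $on_1$ and $on_3$ refer to Algorithms 1 and 3.

We compare algorithms in two ways.

- A deterministic online algorithm $A$ **dominates** Algorithm 1 if $B_A(t)\ge B_{on_1}(t)$ for all inputs and all $t$.
- A possibly randomized online algorithm $A$ is **$\varepsilon$-safe** if $\mathbb E\,T_A\le T_{on_1}+\varepsilon$ on all inputs.

A dominating algorithm is 0-safe. It is also 2-competitive, because $T_{on_1}\le2T_{off}$, where $T_{off}$ is the offline optimum [1, Theorems 1 and 3]. For an input with $T_{on_1}<\infty$, we study the largest gain
$$G_\varepsilon(I)=\sup_{A\ \varepsilon\text{-safe}}\big(T_{on_1}(I)-\mathbb E\,T_A(I)\big).$$

## III. Main Results

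**Notations:** Put
$$\eta(x)=\frac{P(x)}x=\int_0^1P'(\xi x)\,d\xi,\qquad \psi(x)=xP'(x)-P(x),$$
$$\Delta(x,x')=P(x)-P(x')-P'(x')(x-x')\ge0 .$$
The energy per bit $\eta$ is $C^1$ and unbounded, with $\eta'>0$ and $\eta(0)=P'(0)$. The function $\psi(x)=\Delta(0,x)$ is increasing. By Jensen's inequality, sending $\beta>0$ bits in time $h$ costs at least $hP(\beta/h)$, with equality only at constant rate. Moreover,
$$\frac{\partial}{\partial h}\,hP(\beta/h)=-\psi(\beta/h)<0. \tag{1}$$

Let $e,b$ be the remaining energy and data of Algorithm 1, and let $e_A,b_A$ be those of $A$. The *lead* of $A$ is $D=b-b_A$.

**Algorithm 1** [1]: Define $s(t)$ by $\eta(s)=e/b$ if $e/b>\eta(0)$, and put $s=0$ otherwise. Transmit at rate $s$ while the data buffer is nonempty.

When the buffer is empty, Algorithm 1 can only forward what arrives, at a rate of at most $s$. As in [1], its power is taken to be piecewise continuous. For $s>0$ we write $L=b/s$ for its planned remaining time.

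**Lemma 1.** *The function $s$ is nondecreasing, and $d(e/b)=dE_s/b$ while the buffer is nonempty. If $T_{B_0}<T_{on_1}<\infty$, then $e(t)\to0$ as $t\uparrow T_{on_1}$.*

*Proof.* At a rate $x\le s$ we have $b\,d(e/b)=dE_s+x\,(e/b-\eta(x))\,dt$. The last term is nonnegative, and it vanishes for $x=s$. This proves the first sentence. With $\tau=T_{B_0}$, it also gives
$$e(t)=\frac{b(t)}{b(\tau)}e(\tau)+\int_{(\tau,t]}\frac{b(t)}{b(u)}\,dE_s(u),$$
which tends to 0 by dominated convergence. ∎

For stored data we can prescribe any nondecreasing piecewise $C^1$ function $s$, as long as $b=B_0-\int_0^ts$ stays positive. It is the rate of Algorithm 1 on the input
$$E_s(t)=\int_0^tP(s)+b(t)\eta(s(t)). \tag{2}$$
This curve is nondecreasing, since $dE_s=b\,d\eta(s)$.

We next measure what a lead is worth. Suppose that at least $W$ bits have arrived, that $q=W-B_{on_1}>0$, and that $D=(1-\lambda)q$ with $0\le\lambda\le1$. Define the *reserve*
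$$S=e_A-e+q\int_\lambda^1P'(\xi s)\,d\xi. \tag{3}$$

**Lemma 2.** *Keep $W$ fixed. Then $S$ jumps only upward, and between jumps*
$$\dot S=q\dot s\int_\lambda^1\xi P''(\xi s)\,d\xi-\Delta(y,\lambda s). \tag{4}$$
*If $s>0$ or $\lambda=1$, then $e_A\ge S$. For stored data, $W=B_0$ and $s>0$,*
$$S=e_A-LP(b_A/L), \tag{5}$$
$$S(t)=\int_{(0,t]}D\,dP'(s)-\int_0^t\Delta(y,s)-L\,\Delta(s-D/L,\,s). \tag{6}$$

*Proof.* Both batteries receive the same harvest, so $e_A-e$ is continuous, with derivative $P(s)-P(y)$. Hence $S$ can jump only when $s$ does, and then upward.

We have $\dot q=-s$ and $y=\lambda s-q\dot\lambda$. We also have $s\int_\lambda^1P'(\xi s)d\xi=P(s)-P(\lambda s)$. Differentiating (3) and substituting these gives (4).

For $s>0$, the last term of (3) is at most $b\eta(s)=e$. For $\lambda=1$ it vanishes. In both cases $e_A\ge S$.

When $q=b$, that term equals
$$L\big(P(s)-P(s-D/L)\big)=P'(s)D-L\Delta(s-D/L,s).$$
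The left side and $e=LP(s)$ give (5). The right side gives (6), after integrating by parts in $e-e_A=\int_0^t\Delta(y,s)+\int_0^tP'(s)\,dD$. ∎

We say that $A$ *tracks* if it freezes $\lambda$ and sends at rate $\lambda s$. By (4), tracking never decreases $S$. So once $S\ge0$, tracking is feasible whatever arrives later, and it reaches level $W$ together with Algorithm 1.

**Algorithm 3:** Simulate Algorithm 1. Call an instant a *mark* if it equals $T_{B_0}$ or if $B_s$ jumps there, with $B_s(0^-)=0$. Let $m_-(x)$ and $m_+(x)$ be the minimum and maximum of $P''$ on $[x/2,2x]$.

*1. Copying phase:* Send as Algorithm 1 does. As soon as the value $W$ of $B_s$ at the latest mark exceeds $B_{on_1}$, start a *round* with the fixed target $W$.

*2. Leading phase:* In a round that started at time $\tau$, keep the lead $D=z^2q$, where
$$z(t)=\min\left\{\frac12,\ \int_\tau^t\min\left\{\frac sq,\ \sqrt{\frac{m_-(s)\,\dot s}{8\,m_+(s)\,q}}\right\}du\right\}. \tag{7}$$
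Here $\dot s$ is the ordinary derivative, so jumps of $s$ do not contribute. Thus $\lambda=1-z^2$ and $y=\lambda s+2qz\dot z$. When $q$ reaches 0, return to the copying phase.

*3. Finishing phase:* In the round with target $B_0$, leave the leading phase at the first time $t_f$, if there is one, at which $S\ge2e>0$. Freeze $\lambda$ and define $\sigma$ by $\eta(\sigma)=2e(t_f)/b(t_f)$. Send at rate $\max\{\lambda s,\sigma\}$ until done.

Call an interval of positive length *active* if Algorithm 1 transmits and $\dot E_s>0$ throughout it.

**Theorem 1.** *Algorithm 3 is feasible and dominates Algorithm 1. Moreover, $T_{on_3}<T_{on_1}$ if there is an active interval after $T_{B_0}$, or if the data come in packets and there is any active interval.*

*Proof.* There are finitely many marks, hence finitely many rounds. In a leading phase $0\le D\le q/4$. So Algorithm 3 is not behind, and it sends only data that have arrived.

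By (7), $\lambda\ge3/4$ and $0\le2qz\dot z\le s$. Thus $\lambda s$ and $y$ lie in $[s/2,2s]$, and
$$\Delta(y,\lambda s)\le2m_+(s)q^2z^2\dot z^2\le\tfrac14m_-(s)\,q\dot sz^2 .$$
The first term of (4) is at least $\frac12m_-(s)q\dot sz^2$. Therefore
$$\dot S\ge\tfrac14m_-(s)\,q\dot sz^2\ge0. \tag{8}$$

In a copying phase put $S=e_A-e$, which is constant there. This agrees with (3) at the start of a round, where $\lambda=1$. It also agrees at the end of a round with $W<B_0$, where $q\to0$ and $s$ stays bounded. Hence $S$ starts at 0 and never decreases before the finishing phase. Since $\lambda=1$ as long as $s=0$, Lemma 2 gives $e_A\ge S\ge0$.

Whenever $S>0$ we have $s>0$, and so $e>b\eta(0)$. By right-continuity, if the condition $S\ge2e>0$ ever holds in the last round, it holds at a first time $t_f$. A transmitter that tracked from $t_f$ would always have at least $S(t_f)$ in its battery, and would finish at $T_{on_1}$. The finishing phase lasts at most $b(t_f)/\sigma$, so it spends at most
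$$P(\sigma)\,b(t_f)/\sigma=2e(t_f)\le S(t_f)$$
more than tracking does. It is therefore feasible. Its rate is never below the tracking rate, and is strictly above it just after $t_f$, since $\sigma>s(t_f)$. This proves dominance. It also shows that $T_{on_3}<T_{on_1}$ whenever the finishing phase occurs.

Under either hypothesis of the theorem, $T_{B_0}<T_{on_1}<\infty$, so there is a round with target $B_0$. The rounds cover $[T_{B_0},T_{on_1})$, and for packet data they cover all times at which Algorithm 1 transmits. So some round contains an active interval, on which $\dot s=\dot E_s/(b\eta'(s))>0$.

Suppose that the finishing phase never occurs. By (7) and (8), $S$ becomes positive on this interval and never decreases. But $e\to0$ by Lemma 1, so $S\ge2e>0$ before $T_{on_1}$. This is a contradiction. ∎

For packet data, no other input can be improved.

**Theorem 2.** *Let $I$ have packet data, $T_{on_1}<\infty$ and no active interval. Then every 0-safe algorithm almost surely coincides with Algorithm 1 on $I$. Consequently, for packet data, $G_0(I)>0$ if and only if $I$ has an active interval.*

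*Proof.* First take $t$ with $E_s(t)\le B_0\eta(0)$. Suppose that $A$ transmits before $t$ with positive probability. Then for some $\omega>0$, with positive probability,
$$\int_0^t\big(P(y)-\eta(0)y\big)>\omega.$$
Change the input after $t$ so that all data arrive and the total harvest is $B_0\eta(0)+\omega$. Algorithm 1 finishes. On the above event $A$ cannot finish, since every bit costs at least $\eta(0)$. This contradicts safety, so $A$ is silent while Algorithm 1 waits for energy.

The remaining time splits into finitely many intervals $[t,t')$ of two kinds. Either Algorithm 1 is silent with an empty buffer, or it sends at a constant rate and no energy arrives in $(t,t')$. Assume inductively that $A$ has coincided with it up to $t$. In an interval of the first kind, $A$ has nothing to send either.

For the second kind, change the input from $t'$ on: release all remaining data at $t'$ and supply no more energy. Algorithm 1 keeps its rate and finishes at $t+L(t)$. Algorithm $A$ has the same energy and data at $t$. By (1) it cannot finish earlier, and it can finish at $t+L(t)$ only by using the same constant rate. Safety forces it to do so almost surely. The two inputs agree before $t'$, which completes the induction.

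The last claim follows by combining this with Theorem 1. ∎

In particular, nothing can be gained in the discrete model of [3], [4]. We now quantify how this changes when a small loss is allowed. The next lemma turns a plan for one input into an online algorithm.

**Lemma 3.** *Let $\varepsilon\ge0$. Let $I$ have stored data, $s(t)>0$ for $t>0$, and $E_s$ constant on $[t^\circ,\infty)$, where $0<t^\circ<T_{on_1}$. Suppose that a planned rate $y$ on $[0,t^\circ)$ gives $0\le D<b$ on $[0,t^\circ]$ and*
$$e_A\ge(L+\varepsilon)\,P\Big(\frac{b_A}{L+\varepsilon}\Big)\quad\text{on }(0,t^\circ). \tag{9}$$
*Suppose also that $e_A\ge hP(b_A/h)$ at $t^\circ$ for some $0<h\le L(t^\circ)$. Then some deterministic $\varepsilon$-safe algorithm finishes $I$ at $t^\circ+h$. For $\varepsilon=0$, it dominates Algorithm 1.*

*Proof.* Extend the plan at constant rate so that it ends at $t^\circ+h$. By (1), inequality (9) continues to hold. The lead stays nonnegative, because it is affine on this last interval and nonnegative at both ends.

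Follow the plan until $\tau$, the infimum of the times at which the actual input differs from $I$. If $\tau=0$, run Algorithm 1. If the plan has ended by $\tau$, nothing remains to be done.

Otherwise take all quantities at $\tau^-$, and put $\sigma=b_A/(L+\varepsilon)$ and $\lambda=\sigma/s\le1$. Set aside $\varepsilon\sigma$ bits and $\varepsilon P(\sigma)$ energy. This leaves $\lambda b$ bits and, by (9), at least $LP(\sigma)$ energy. By (5), this part has a nonnegative reserve, so tracking delivers it by the time Algorithm 1 finishes. Then send the other bits at rate $\sigma$, which takes time $\varepsilon$.

For $\varepsilon=0$ nothing is set aside, and the lead is never negative. ∎

Consider stored data and exactly $n\ge2$ energy packets, at times $0=t_1<\dots<t_n<T_{on_1}$. Write $s_k=s(t_k)$. Call the input **$K$-regular** if the numbers
$$s_1,\qquad b(t_n),\qquad n(t_{k+1}-t_k),\qquad n(s_{k+1}-s_k)\qquad(1\le k<n)$$
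all lie in $[1/K,K]$. Every such packet input with $s_1>0$ is $K$-regular for some $K$. The converse for these inputs rests on the following estimate.

**Lemma 4.** *Let $0<\alpha\le1/2$ and $k_0=1+\lfloor\log_2\log_2(1/\alpha)\rfloor$. Suppose that $w_1,\dots,w_n\ge0$ satisfy*
$$Z_k:=\sum_{i\le k}w_i^2\le\alpha+\sum_{i<k}(k-i)w_i\qquad(1\le k\le n).$$
*Then $Z_n\le9\alpha^{2^{1-n}}$ if $n\le k_0$. Otherwise $Z_n\le C(n-k_0)^3$, with an absolute constant $C$.*

*Proof.* Put $\beta_k=\alpha^{2^{1-k}}$, so that $\alpha\le\beta_k\le1/2$ for $k\le k_0$. We show that $Z_k\le9\beta_k$ in this range. The induction hypothesis gives $w_{k-d}\le3\beta_k^{2^{d-1}}$ for $1\le d<k$. Hence
$$Z_k\le\beta_k+3\beta_k\sum_{d\ge1}d\,2^{1-2^{d-1}}\le9\beta_k,$$
because the series is less than $5/2$.

Now let $n=k_0+m$ with $m\ge1$. Since $w_{k_0-d}\le3\cdot2^{-2^{d-1}}$ for $0\le d<k_0$, the terms with $i\le k_0$ contribute $O(m)$. By Cauchy–Schwarz, the others contribute at most $m^{3/2}\sqrt{Z_n}\le(m^3+Z_n)/2$. So $Z_n=O(m^3)$. ∎

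**Theorem 3.** *Let $I$ be $K$-regular with $n\ge2$ packets, and let $0<\varepsilon\le1/4$. Put*
$$\ell=\log_2\log_2(1/\varepsilon),\qquad V=\varepsilon^{2^{1-n}}+(n-\ell)_+^3 .$$
*Then*
$$c\,V/n^3\le G_\varepsilon(I)\le C\,V/n^3,$$
*where $c,C>0$ depend only on $r$ and $K$. The lower bound is achieved by a deterministic algorithm.*

*Proof.* The constants $c,C$ may change from line to line. We have $t_n\le K$. On $[0,t_n]$, the functions $s$, $b$ and $L$ lie between $c$ and $C$. At each of $t_2,\dots,t_n$, the jumps of $P'(s)$ and $\psi(s)$ lie between $c/n$ and $C/n$. Write $D_j=D(t_{j+1})$ and $\psi_j=\psi(s_j)$.

*Achievability.* Define
$$v_1=\sqrt\varepsilon,\qquad v_k=\sqrt{v_1+\dots+v_{k-1}}\quad(k\ge2),\qquad U_k=\sum_{j=2}^kv_j^2 .$$
Induction gives $\varepsilon^{2^{-k}}\le v_k\le k$. For $k>\ell$ we thus have $v_k\ge1/2$, and $v_{k+1}^2=v_k^2+v_k$ gives $v_{k+1}\ge v_k+1/3$. Hence $v_k\ge(k-\ell)_+/3$. It follows that $U_n$ is at least each of $\varepsilon^{2^{1-n}}$ and $(n-\ell)_+^3/27$. Therefore
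$$V/28\le U_n\le n^3,\qquad \varepsilon\le U_n .$$

For a small constant $\theta>0$, plan the rate $y=s_k+\theta v_k/n$ on $[t_k,t_{k+1})$, for $k<n$. Then $0\le D\le K\theta\le b/2$, and $D_j\ge\theta v_{j+1}^2/(Kn^2)$. The two subtracted terms in (6) total at most $C\int_0^t(y-s)^2+CD^2$, and $D^2\le K\int_0^t(y-s)^2$. Consequently
$$S(t)\ge n^{-3}\big(c\theta U_k-C\theta^2(\varepsilon+U_k)\big)$$
on $[t_k,t_{k+1})$, and also at $t_n$ with $k=n$. For small $\theta$, this gives $S\ge-C\theta^2\varepsilon$ throughout, and $S(t_n)\ge c\theta U_n/(2n^3)$.

By (1), replacing $L$ by $L+\varepsilon$ lowers $LP(b_A/L)$ by at least $c\varepsilon$. With (5), this proves (9) for small $\theta$, which we now fix.

For $0\le g\le L/2$, replacing $L$ by $L-g$ at $t_n$ raises $LP(b_A/L)$ by at most $g\psi(2s_n)$. The reserve pays for this when $g$ is a small constant multiple of $U_n/n^3$. Lemma 3, with $t^\circ=t_n$ and $h=L-g$, gives the lower bound.

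*Converse.* Let $A$ be $\varepsilon$-safe, and fix its random choices for now. Let $I_k$ contain only the first $k$ packets. Let $F_k$ and $T^{(k)}$ be the completion times of Algorithm 1 and $A$ on $I_k$. By safety, $T^{(k)}$ is almost surely finite. For $k<n$, the runs on $I_k$ and $I$ agree before $t_{k+1}$. For the run on $I$, define
$$R_j=\int_{[t_j,t_{j+1})\cap[0,T_A)}\Delta(y,s_j)\,dt\quad(j<n),\qquad R_n=0 .$$
These variables are bounded, since $\Delta(y,s)\le P(y)+\psi(s)$. We claim that
$$\psi_k\,(F_k-T^{(k)})+\sum_{j\le k}R_j\le\frac Cn\sum_{j<k}(D_j)_+\qquad(1\le k\le n). \tag{10}$$

To prove this, work on $I_k$. Extend $s$ by the value $s_k$ after $F_k$, and $y$ by 0 after $T^{(k)}$. Put $T'=\max\{T^{(k)},t_k\}$. Both algorithms send $B_0$ bits, and Algorithm 1 uses all the energy, so
$$\int_0^{T'}(y-s)=s_k(F_k-T'),\qquad\int_0^{T'}\big(P(y)-P(s)\big)\le P(s_k)(F_k-T').$$
Summation by parts yields
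$$\psi_k(F_k-T')+\int_0^{T'}\Delta(y,s)\le\sum_{j<k}\big(P'(s_{j+1})-P'(s_j)\big)D_j .$$
The integral is at least $\sum_{j\le k}R_j+\int_{T^{(k)}}^{T'}\psi(s)$. So the left side of (10) is at most
$$\sum_{j<k}\big(P'(s_{j+1})-P'(s_j)\big)D_j+\sum_{j<k}(\psi_{j+1}-\psi_j)\,(t_{j+1}-T^{(k)})_+ .$$
If $t_{j+1}>T^{(k)}$, then $D_j=b(t_{j+1})\ge1/K$. Hence $(t_{j+1}-T^{(k)})_+\le K^2(D_j)_+$, and (10) follows.

For $u\ge0$ we have $\Delta(s_i+u,s_i)\ge c\min\{u^2,u\}$. Splitting according to whether $y-s_i\le1$, and using Cauchy–Schwarz, we get
$$(D_j)_+\le C\sum_{i\le j}\big(\sqrt{R_i/n}+R_i\big). \tag{11}$$

We may assume that $F_n-\mathbb E\,T^{(n)}>0$. Put $a_j=\mathbb ER_j$ for $j<n$, $a_n=\psi_n(F_n-\mathbb E\,T^{(n)})$, and $\rho_k=\sum_{j\le k}a_j$. Take expectations in (10) and (11). Safety on $I_k$ for $k<n$ and Jensen's inequality give
$$\rho_k\le C\varepsilon+Cn^{-3/2}\sum_{i<k}(k-i)\sqrt{a_i}+\frac Cn\sum_{j<k}\rho_j\qquad(1\le k\le n).$$
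The first two terms are nondecreasing in $k$. The discrete Gronwall inequality therefore removes the third, at the cost of a factor $(1+C/n)^n\le\exp C$. Thus, for a constant $C_1\ge1$,
$$\rho_k\le C_1\Big(\varepsilon+n^{-3/2}\sum_{i<k}(k-i)\sqrt{a_i}\Big).$$
The numbers $w_i=n^{3/2}\sqrt{a_i}/C_1$ satisfy the inequalities of Lemma 4 with $\alpha=n^3\varepsilon$. The gain of $A$ is $a_n/\psi_n\le CZ_n/n^3$.

Suppose first that $\varepsilon\le n^{-6}$. Then $\alpha\le\sqrt\varepsilon\le1/2$ and $k_0\ge\lfloor\ell\rfloor$.

- If $n\le k_0$, Lemma 4 and $(n^3)^{2^{1-n}}\le3$ give $Z_n\le27V$.
- If $n>k_0$, then $n>\ell$ and $\varepsilon^{2^{1-n}}\ge1/4$. Lemma 4 gives $Z_n\le C(n-\ell+1)^3\le CV$.

Finally, suppose that $\varepsilon>n^{-6}$. Then $\ell\le n/2$ for $n\ge10$, and $V\ge\varepsilon>10^{-6}$ for $n<10$. So $V/n^3$ is bounded below by an absolute constant, and the trivial bound $G_\varepsilon(I)\le T_{on_1}\le C$ suffices. ∎

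On a fixed input of this kind, the gain is therefore $\Theta(\varepsilon^{1/2})$ with two packets, $\Theta(\varepsilon^{1/4})$ with three, and so on. For fixed $K$, a risk of $2^{-2^{n/2}}$ already buys a gain that does not vanish as $n$ grows. So Theorem 2 is very unstable when the packets are fine.

We now return to zero risk and ask how large the gain can be.

**Theorem 4.** *Every feasible algorithm satisfies $T_{on_1}\le2T_A$. Conversely, let $0<\delta\le1/10$. There are a rate function as in Section II, an input with stored data and $E_s$ continuous on $[0,\infty)$, and an algorithm $A$ dominating Algorithm 1, such that on this input*
$$T_A\le1+3\delta,\qquad T_{on_1}\ge2-3\delta .$$

*Proof.* The first claim follows from $T_{on_1}\le2T_{off}\le2T_A$.

For the second, take $B_0=1$, $\gamma=\delta/3$ and $\mu=\gamma^2\delta^3/96$. Define $P_0$ by $P_0(0)=P_0'(0)=0$ and the following second derivative: $P_0''$ equals 1 on $[0,\delta^2/2]$, falls linearly to 0 on $[\delta^2/2,\delta^2]$, and vanishes afterwards. Put
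$$P(x)=x+P_0(x)+\tfrac12\mu x^2+M(x-1)_+^3,$$
with $M>0$ chosen below. Then $r=P^{-1}$ satisfies our assumptions.

We build the input and a plan in four stages, keeping $0\le D<b$ and $S\ge0$. By (5), the latter is condition (9) with $\varepsilon=0$. In the first three stages we prescribe $s$ and define $E_s$ by (2).

*Stage 1.* On $[0,\delta]$ let $s=\gamma t$ and $y=3\gamma t/2$, so that $D=\gamma t^2/4$. All rates involved are at most $\delta^2/2$, where $P''=1+\mu$. Since $\gamma t^2\le b$, formula (6) gives
$$S(t)=(1+\mu)\gamma^2t^3\Big(\frac1{12}-\frac1{24}-\frac{\gamma t^2}{32b}\Big)\ge\frac{\gamma^2t^3}{96}. \tag{12}$$
In particular, $S(\delta)\ge\mu$.

*Stage 2.* On $[\delta,2\delta]$ let $s$ rise linearly to $\delta$, and let the plan track. The reserve stays at least $\mu$. The plan has so far sent at most $2\delta^2$ bits.

*Stage 3.* Keep $s=\delta$, and plan $y=1$ until the time $t_*$ at which $b_A=\delta$. Then $1\le t_*\le1+\delta$ and $b(t_*)\ge1-2\delta$. During this stage, $\lambda s=\delta b_A/b$ lies in $[\delta^2,1]$, where $P''=\mu$. By (4),
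$$\dot S=-\Delta(1,\lambda s)\ge-\mu/2.$$
The stage lasts less than one time unit, so $S$ stays positive.

*Stage 4.* On $[t_*,t_*+\delta]$ let energy arrive at the constant power $2P(1)$, and let none arrive later. The total harvest $\bar E$ does not depend on $M$. Choose $M$ so that $\eta(1+\delta)\ge2\bar E$.

Then $s\le1+\delta$ as long as $b\ge1/2$. This covers the whole stage, because $1-2\delta-\delta(1+\delta)>1/2$. Afterwards $s$ is constant. Hence
$$T_{on_1}\ge1+\frac{1-2\delta}{1+\delta}\ge2-3\delta .$$

The plan tracks during Stage 4, with $\lambda\le2\delta$. Its rate is below 1, so it spends at most half of the new energy. At $t^\circ=t_*+\delta$ it therefore has at least $\delta P(1)$ energy and at most $\delta$ bits left. Also $t^\circ+\delta\le1+3\delta<T_{on_1}$. Lemma 3, with $\varepsilon=0$ and $h=\delta$, completes the proof. ∎

By Theorem 2, this speedup disappears entirely if $E_s$ is replaced by a step function, however fine.

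## IV. Numerical Results and Concluding Remarks

The channel in Theorem 4 is specially constructed, so we also give a Gaussian example. Let $r(p)=\log_2(1+p)$, with $B_0=3/16$ stored bits. Scaling time, energy and data by a common factor gives any other message size. Use (2) with $s=t/8$ on $[0,1)$, followed by a last packet at $t=1$ that raises $s$ to $1/4$. Then $b(1)=1/8$ and $T_{on_1}=1.5$.

Plan the rate $y=3t/16$ on $[0,1)$. At the rates involved, $P''/(\ln2)^2$ lies in $[1,2^{3/16}]$, and $2^{3/16}<8/7$. Estimating the three terms of (6) as in (12), with $\gamma=1/8$, gives
$$S(t)\ge(\ln2)^2\gamma^2t^3\,\frac{8-7\cdot2^{3/16}}{96}\ge0 .$$
At $t=1$ the plan has $3/32$ bits left, and its energy is
$$\tfrac12\big(2^{1/4}-1\big)-\int_0^1\big(2^{3t/16}-2^{t/8}\big)\,dt=0.07131\ldots$$
Sending these bits in time $0.36$ costs $0.07121\ldots$. By Lemma 3, a dominating algorithm finishes at time $1.36$. Algorithm 1 thus takes over 10% longer than an online algorithm that is never behind it.

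The discrete and continuous models have the same optimal competitive ratio, but they differ when algorithms are compared input by input. Algorithm 1 cannot be improved when both energy and data come in packets. With continuous harvesting it is strictly dominated on every channel considered here, and the supremum of the speedup over these channels is 2. We have not determined the largest speedup on the Gaussian channel. We also leave open a full description of the improvable inputs when the data arrive continuously.
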